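# A Sharp Gaussian Approximation in Total Variation for Quantile Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Alvarez and Orestes (2023) estimate quantile mixtures by matching $L$ L-moments. They obtain a Gaussian approximation for the estimator over hyperrectangles, under eigenvalue conditions, when the mixture weights are unconstrained or ridge constrained. We prove an approximation in total variation. We assume $n$ iid observations, the Csörgő–Révész condition and a polynomial tail bound, and we use Legendre L-moments with a weighting matrix that is fixed or computed from them. The error then vanishes whenever $L^2\log L/n\to0$, uniformly over Borel sets, constraint sets and any number of mixture components. No eigenvalue or anticoncentration condition is needed.

The threshold is sharp. For uniform data, the distance between the sample L-moments and their Gaussian counterpart has exact order $\min\{1,L\sqrt{\log L/n}\}$. In the polynomial mixture model, a lower bound of the same order holds for the distribution function of a single mixture weight, under a suitably chosen convex constraint.

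**Keywords:** mixture models; L-moments; total variation; strong approximation; constrained estimation.

## 1 Introduction

Suppose that a quantile function $Q$ is modelled as

$$Q(u)\approx\theta'J(u),\qquad\theta\in\Theta\subseteq\mathbb R^p,$$

where $J$ is a vector of $p$ quantile functions. The components may be monomials, as in sieve estimation, or the quantile functions of untreated units, as in the distributional synthetic controls of Gunsilius (2023). Alvarez and Orestes (2023), henceforth AO, estimate $\theta$ by matching $L$ of the L-moments of Hosking (1990).

The main results of AO compare this estimator with the solution of a program in which the empirical quantile process is replaced by a Gaussian process. They bound the distance between the two solutions and then apply an anticoncentration inequality. The first step needs eigenvalue conditions. The second must be repeated for each constraint and each class of sets, and they carry it out for unconstrained and ridge constrained weights. Their revised paper (Alvarez and Orestes, 2026) adds bias corrections and an overidentification test, again using strong approximation and anticoncentration.

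We show that the vector of sample L-moments is itself close to Gaussian in total variation. The assumptions are iid sampling, the Csörgő–Révész condition, a tail bound, Legendre weights and $L^2\log L=o(n)$. The approximation passes to every measurable function of that vector, so it covers lasso, simplex, nonnegativity and nonconvex constraints, as well as singular designs.

We then show that the growth condition cannot be relaxed, even for one coordinate of the estimator, if arbitrary convex constraints are allowed. In the polynomial model with identity weighting, the hypotheses of AO confine $p$ to $O(\log n)$ (Remark 1). We obtain $p=o(\sqrt{n/\log n})$, which is the exact range for uniformity over convex constraints.

The closest earlier result in total variation is the normal approximation for a growing number of selected uniform order statistics in Reiss (1989, Chapter 4). Its error is governed by the sum of the reciprocal gaps between the ranks. Proposition 1 gives a bound of that form for spaces of L-statistics, which use all the order statistics. Bubeck and Ganguly (2018) treat linear images of vectors with iid log-concave entries, whereas our statistics are nonlinear in the uniform spacings.

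Our proof shows that a dyadic coupling in the style of Komlós, Major and Tusnády (1975) is accurate in a Gaussian Sobolev norm. We convert this into a total variation bound by combining the Lusin–Lipschitz argument of Ambrosio, Bruè and Trevisan (2018) with the change of variables of Ramer (1974). Related bounds for Gaussian functionals appear in Bally and Caramellino (2014) and Kosov and Zhukova (2026). Our polynomial inequality uses the good and bad intervals of Kovrijkine (2001) and a weighted Bernstein inequality like those of Mastroianni and Totik (2000). The lower bound uses a cubic test statistic, as do Bubeck, Ding, Eldan and Rácz (2016) in a different problem.

**Overview.** Section 2 gives the setup, and Section 3 states the upper and lower bounds. Section 4 constructs confidence sets and Section 5 concludes. The Appendices contain the proofs.

## 2 Estimator and assumptions

Let $\hat Q(u)=X_{(\lceil nu\rceil)}$ be the empirical quantile function of $n\ge2$ iid observations with quantile function $Q$. Fix trimming constants $0\le a<b\le1$ with $b-a\ge1/2$. Let $P_L$ collect the orthonormal Legendre polynomials on $[0,1]$ of degrees $0,\dots,L-1$, where $L\geq2$. With $q=Q'$ and $B$ a Brownian bridge, define

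$$\hat\lambda=\int_a^b\hat QP_L,\qquad\lambda^*=\int_a^b\Big(Q+\frac{qB}{\sqrt n}\Big)P_L,\qquad M=\int_a^bP_LJ'.$$

The estimator is $\hat\theta=g(\hat\lambda)$, where $g$ is any Borel rule with

$$g(x)\in\operatorname*{argmin}_{\theta\in\Theta}\,(x-M\theta)'W(x)(x-M\theta).$$

Its Gaussian counterpart is $\theta^*=g(\lambda^*)$. For constant $W$, this is the approximation in equation (6) of AO. Dependence of $W$ on $x$ allows two-step weights computed from the L-moments, which $\theta^*$ then recomputes from $\lambda^*$.

**Assumption 1.** *$Q$ has a positive, locally Lipschitz derivative $q$ on $(0,1)$. For constants $\gamma,A>0$ and $\beta\in(1/2,3/2)$:*

1. *$u(1-u)|q'(u)|\le\gamma q(u)$ almost everywhere;*
2. *$q(x)\le A(u/x)^\beta q(u)$ and $q(1-x)\le A(u/x)^\beta q(1-u)$ whenever $0<x\le u\le1/2$.*

Part 1 is the condition of Csörgő and Révész (1978). Part 2 implies a finite variance.

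**Example 1.** Positive Lipschitz densities on a compact interval satisfy the assumption with $\beta=3/4$. Normal, logistic and exponential laws satisfy it with $\beta=1$. Student and Pareto laws with finite variance satisfy it with some $\beta\in(1,3/2)$.

**Notation.** We write $d_{TV}(X,Y)=\sup_F|\mathbb P[X\in F]-\mathbb P[Y\in F]|$, with $F$ ranging over Borel sets. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(\gamma,A,\beta)$ and, in Proposition 1(a), on $K$. Finally,

$$\tau(x)=\begin{cases}1,&\beta<1,\\ \log(2+x),&\beta=1,\\ (1+x)^{\beta-1},&\beta>1.\end{cases}$$

## 3 Inferential approximation

### 3.1 Nonstochastic basis

**Theorem 1.** *Under Assumption 1,*

$$d_{TV}(\hat\lambda,\lambda^*)\le C\varepsilon_{n,L},\qquad\varepsilon_{n,L}:=\frac L{\sqrt n}\Big\{\sqrt{\log L}+\tau(n/L^2)\Big\}.$$

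*Consequently $d_{TV}(\hat\theta,\theta^*)\le C\varepsilon_{n,L}$ for every $p$, $J$, $\Theta$ and $W$. The bound tends to zero whenever $L^2\log L/n\to0$.*

*Proof.* See Appendix A.4. □

The same bound holds for the minimized criterion and for any other Borel function of $\hat\lambda$. The model may be misspecified, and $p$ may exceed $n$.

**Remark 1 (Comparison with AO).** Corollary 1 and Proposition 3 of AO assume that the unconstrained Gaussian approximant $\zeta$ has variances bounded below. They also assume that the limiting weight matrix $\Omega$ is bounded and that the Gaussian process $B_{0,n}$ is tight in $L^2$.

Bessel's inequality gives $\zeta'M'\Omega M\zeta\le\|\Omega\|_{op}\|B_{0,n}\|_{L^2}^2$, and a tight Gaussian sequence has bounded second moments. Hence $\lambda_{\min}(M'\Omega M)=O(1/p)$. Suppose their coupling rate satisfies $r_n\ge n^{-1/2}$ and $\lambda_{\max}(\int JJ')$ is bounded away from zero. Their rate conditions then force $p^2\log p=o(n)$ without constraints, and $p^5=o(n)$ with a ridge constraint. The faster rates in their Remarks 2 and 6 assume that $\lambda_{\min}$ is bounded below, which forces $p$ to be bounded.

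Thus, when $L\asymp p$, our growth condition is no stronger than theirs. For $J=(1,u,\dots,u^{p-1})'$, $L\ge p$, $\Omega=I$ and no trimming, $M'M$ is the Hilbert matrix. Its least eigenvalue decays exponentially, so their conditions require $p=O(\log n)$. On the other hand, their high-level assumptions allow dependent data and more general estimated weights, which we do not treat.

Theorem 1 follows from a result for general weight functions. For bounded $h$, let $\sigma^2(h)=\operatorname{Var}\int_0^1hqB$. Let $\mathcal V$ be a finite-dimensional space of bounded functions on which $\sigma$ is a norm. Let $\mathbf h$ be a $\sigma$-orthonormal basis of $\mathcal V$, and put

$$Y=\sqrt n\int_0^1\mathbf h\,(\hat Q-Q),\qquad Z=\int_0^1\mathbf h\,qB\sim N(0,I).$$

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) Divide $[a,b]$ into consecutive closed intervals $C_1,\dots,C_m$, $m\geq2$, with lengths $w_j$ and midpoints $c_j$. Suppose $w_j\le K\operatorname{dist}(C_j,\{0,1\})$ for $1<j<m$. Suppose also that every $h\in\mathcal V$ vanishes outside $[a,b]$ and satisfies*

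$$\sum_jw_j^3\,q(c_j)^2\sup_{C_j}h^2\le K\sigma^2(h).\tag{1}$$

*Then*

$$d_{TV}(Y,Z)^2\lesssim\sum_{j=1}^m\frac1{nw_j}+\sum_{j\in\{1,m\}}\frac{\tau(nw_j)^2}{nw_j}.\tag{2}$$

*(b) Suppose $\beta<1$ and $q\in L^2$. For any $\mathcal V$, with $\kappa=\sup_{h\in\mathcal V\setminus\{0\}}\|h\|_{L^2}/\sigma(h)$,*

$$d_{TV}(Y,Z)\lesssim\kappa\,\|q\|_{L^2}\sqrt{\log n/n}.$$

*Proof.* See Appendix A.3. □

**Remark 2 (Large $L$).** For constant $W$, the estimator depends on the data only through the $p$ statistics $M'W\hat\lambda$. Proposition 1 can be applied to the span of their weight functions, whatever $L$ is. In the untrimmed polynomial model with $W=I$ and $L\ge p\ge2$, that span consists of the polynomials of degree below $p$. Theorem 1 then holds for $\hat\theta$ with $\varepsilon_{n,p}$ in place of $\varepsilon_{n,L}$.

### 3.2 Sharpness

**Theorem 2.** *Let $Q(u)=u$, $a=0$ and $b=1$, and write $\Delta_{n,L}=d_{TV}(\hat\lambda,\lambda^*)$.*

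*(a) With absolute constants, $\Delta_{n,L}\asymp\min\{1,L\sqrt{\log L/n}\}$. Moreover, $\Delta_{n,L}\to1$ if $n\to\infty$ and $L^2\log L/n\to\infty$.*

*(b) Let $J=(1,u,\dots,u^{p-1})'$, $W=I$ and $4\le p=L\le n$. The model is then exact, with $\theta_0=(0,1,0,\dots,0)'$, and*

$$\sup_\Theta\big|\mathbb P[\hat\theta_p\le0]-\mathbb P[\theta_p^*\le0]\big|\ge\Delta_{n,p-2},$$

*where $\Theta$ ranges over compact convex sets with $\theta_0$ in their interior.*

*Proof.* See Appendix B. □

In this model, the approximation over hyperrectangles is therefore valid uniformly over convex constraints if and only if $p^2\log p/n\to0$. The sets in part (b) depend on $n$, and a particular constraint may allow a wider range.

### 3.3 Stochastic basis

**Corollary 1.** *(a) Under Assumption 1, if $J$ is independent of the sample, Theorem 1 holds conditionally on $J$.*

*(b) Take independent iid samples of sizes $n_0,\dots,n_p$ from populations that satisfy Assumption 1 with common constants. The joint law of their L-moment vectors is within $C(\sum_j\varepsilon_{n_j,L}^2)^{1/2}$ in total variation of the product of their Gaussian counterparts.*

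*Proof.* See Appendix A.5. □

In distributional synthetic controls, the columns of $M$ are the sample L-moments of the controls. Part (b) thus covers that estimator, including with simplex weights. The Gaussian program retains the noise in the controls, so the dilution condition of AO (their Assumption 6) is not needed.

## 4 Confidence sets

Let $J$ be nonstochastic. Choose a Borel statistic $t(\lambda,\theta)$, for example $\max_j|g_j(\lambda)-\theta_j|$. Let $\hat q$ estimate $q$, possibly from the same sample.

1. For each $\theta\in\Theta$, let $\lambda^\theta=M\theta+n^{-1/2}\int_a^b\hat qBP_L$, with $B$ independent of the data.
2. Compute $\hat\pi(\theta)=\mathbb P[t(\lambda^\theta,\theta)\ge t(\hat\lambda,\theta)\mid\text{data}]$.
3. Report $\{\theta\in\Theta:\hat\pi(\theta)>\alpha\}$.

**Corollary 2.** *Let Assumption 1 hold with fixed constants, and let $L^2\log L/n\to0$. Suppose $\theta_0\in\Theta$ satisfies*

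$$L^2\sqrt n\,\|Q-\theta_0'J\|_{L^2[a,b]}\le o(1)\inf_{[a,b]}q.$$

*Suppose also that $e=\hat q/q-1$ is absolutely continuous on $[a,b]$, with*

$$L\sup_{[a,b]}e^2+\int_a^bu(1-u)e'(u)^2du\overset{p}{\to}0.$$

*Then the reported set covers $\theta_0$ with probability at least $1-\alpha-o(1)$, for any constraint set.*

*Proof.* See Appendix A.5. □

The procedure needs no tuning sequence to estimate which constraints bind. The accuracy of $\hat q$ is a hypothesis here, and we do not construct such an estimator.

## 5 Conclusion

Under Assumption 1, one Gaussian approximation serves every estimator built from $L$ Legendre L-moments of an iid sample, provided $L^2\log L=o(n)$. The uniform distribution shows that this range cannot be enlarged. We have not determined the exact rate when $\beta\ge1$, nor the threshold for dependent data.

# Appendices

## A Proofs of the upper bounds

For a $C^1$ function $F$ of a standard normal vector, write $\|F\|^2=\mathbb E|F|^2+\mathbb E|\nabla F|^2$. The $L^s(\mathbb P)$ norm is $\|\cdot\|_s$.

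### A.1 A lemma on perturbations of Gaussian vectors

**Lemma 1.** *Let $\xi$ be a standard normal vector, let $OO'=I$, and let $R$ be $C^1$. Then $d_{TV}(O\xi+R(\xi),O\xi)\le C\|R\|$, with $C$ absolute.*

*Proof.* Put $r=O'R$ and $\psi(x)=x+r(x)$. Then $O\xi+R=O\psi(\xi)$ and $\|r\|=\|R\|=:\delta$. It suffices to compare $\psi(\xi)$ with $\xi$, whose law we call $\nu$. We may assume $\delta\le1$.

*Step 1: injectivity on a large set.* Let $P_t$ be the Ornstein–Uhlenbeck semigroup, and define

$$f=|\nabla r|,\qquad f_1^2=\int_0^\infty|\partial_tP_tr|^2dt,\qquad f_2^2=\sup_{T>0}\frac1T\int_0^TP_t(f^2)\,dt.$$

The Hermite expansion gives $\mathbb Ef_1^2=\mathbb Ef^2/2$. The Hopf–Dunford–Schwartz maximal inequality gives $\nu(f_2>c)\le C\,\mathbb Ef^2/c^2$. Outside a null set, Cauchy–Schwarz gives $|P_tr-r|\le\sqrt t\,f_1$ for all $t>0$. Let $G$ consist of the points outside that null set where $f,f_1,f_2\le1/5$. Then $\nu(G^c)\lesssim\delta^2$.

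Take $x,y\in G$ with $s=|x-y|>0$. Choose $t\in[s^2,2s^2]$ with $P_t(f^2)(x)\le2f_2(x)^2$. For $z$ on the segment from $x$ to $y$, Mehler's formula and Cauchy–Schwarz give

$$|\nabla P_tr(z)|\le P_tf(z)\le e^{|z-x|^2/(4t)}\{P_t(f^2)(x)\}^{1/2}\le\sqrt2\,e^{1/4}/5.$$

Hence $|r(x)-r(y)|\le\sqrt2(2+e^{1/4})s/5<s$, and $\psi$ is injective on $G$.

*Step 2: change of variables.* On $G$, put $\ell(x)=\log\det(I+\nabla r)-x'r-|r|^2/2$. For Borel $F$, the area formula gives $\nu(F)\ge\int_G1_F(\psi)e^\ell d\nu$. Therefore

$$\mathbb P[\psi(\xi)\in F]-\nu(F)\le\nu(G^c)+\mathbb E1_G|\ell|.$$

On $G$ we have $|\ell|\le|x'r-\operatorname{div}r|+|r|^2/2+f^2$. Gaussian integration by parts gives

$$\mathbb E(\xi'r-\operatorname{div}r)^2=\mathbb E|r|^2+\mathbb E\operatorname{tr}[(\nabla r)^2]\le\delta^2.$$

The total is at most $\delta+C\delta^2$. □

### A.2 A smooth dyadic coupling

Let $N=n+1$ and $u_k=k/N$. Starting from $[0,1]$, split each interval $I=[u_l,u_r]$ of size $m_I=r-l\ge2$ at the grid point with index $l+\lfloor m_I/2\rfloor$. This produces a binary tree. Write $\ell_I=m_I/N$ and $\pi_I=\lfloor m_I/2\rfloor/m_I$. The nodes containing a given point lie on at most two chains, and sizes along a chain fall by a factor of at least $3/2$. Sums of powers of sizes along chains are therefore dominated by geometric series.

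Attach independent standard normals $\xi_I$ to the internal nodes. Let $V_I$ be the increasing function of $\xi_I$ with law $\operatorname{Beta}(\pi_Im_I,(1-\pi_I)m_I)$. Set $U_0=0$ and $U_N=1$, and recursively give the splitting index of $I$ the value $U_l+V_I(U_r-U_l)$. Then $U_1,\dots,U_n$ are uniform order statistics, so we may take $X_{(k)}=Q(U_k)$. Define

$$\eta_I=\frac{V_I-\pi_I}{\sqrt{\pi_I(1-\pi_I)/m_I}},\qquad S_I=\frac{U_r-U_l}{\ell_I},\qquad\zeta_I=S_I\eta_I-\xi_I.$$

Let $\Lambda_I$ be the tent function supported on $I$ with peak $\sqrt{\pi_I(1-\pi_I)\ell_I}$ at the splitting point. Let $\bar U$ interpolate the points $(u_k,U_k)$ linearly. The recursion and Lévy's construction give

$$\sqrt N(\bar U(u)-u)=\sum_IS_I\eta_I\Lambda_I(u),\qquad B=\sum_I\xi_I\Lambda_I+B^\circ.$$

Here $B^\circ$ is independent of $\xi$ and consists of independent Brownian bridges on the grid intervals. Consequently

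$$\sqrt n(\hat Q-Q)-qB=E_1+E_2-E_3,\tag{3}$$

where

$$E_1=q\sum_I\zeta_I\Lambda_I,\qquad E_2=\sqrt n(\hat Q-Q)-\sqrt Nq\,(\bar U-u),\qquad E_3=qB^\circ.$$

We use standard facts about $X\sim\operatorname{Beta}(\alpha,\alpha')$ with $\alpha,\alpha'\ge1$ and mean $\mu$. For fixed $s\ge1$, $\|X/\mu-1\|_s\lesssim\alpha^{-1/2}$. For fixed $s>0$, $\mathbb E(\mu/X)^s\lesssim1$ if $s<1$ or $s\le\alpha/2$.

**Lemma 2.** *For internal nodes, $\|\eta_I-\xi_I\|\lesssim m_I^{-1/2}$ and*

$$0\le dV_I/d\xi_I\lesssim V_I(1-V_I)(1+|\xi_I|)m_I^{-1/2}.\tag{4}$$

*For all nodes, $\|S_I-1\|\lesssim m_I^{-1/2}$. For nonrandom vectors $a_I$,*

$$\Big\|\sum_Ia_I\zeta_I\Big\|^2\lesssim\sum_I|a_I|^2/m_I.\tag{5}$$

*Proof.* Drop the subscript $I$. The variable $\operatorname{logit}V$ has a log-concave density $f$ and variance $O(1/m)$. A log-concave density with distribution function $F$ and standard deviation $s$ satisfies $f\gtrsim\min(F,1-F)/s$ (Bobkov, 1999). The Mills ratio bound then gives (4). It also gives the first claim for $m\le3$.

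For $m\ge4$, minus the log-density of $V$ has second derivative at least $4(m-3)$. By Caffarelli's (2000) contraction theorem, $dV/d\xi\le\{4(m-3)\}^{-1/2}$. Since $\pi(1-\pi)\ge(1-m^{-2})/4$, we get $0\le\eta'\le1+C/m$. The Gaussian Poincaré inequality yields

$$\frac m{m+1}=\mathbb E\eta^2\le\mathbb E\eta'^2\le(1+C/m)\,\mathbb E\eta'.$$

Hence $\mathbb E(\eta'-1)^2\lesssim1/m$. Poincaré's inequality again gives $\mathbb E(\eta-\xi)^2\lesssim1/m$.

Next, $\ell_IS_I$ is a Beta variable with first parameter $m_I$ (it is constant at the root). It is the product of $V_{I'}$ or $1-V_{I'}$ over the strict ancestors $I'$ of $I$. By (4),

$$|\nabla S_I|\lesssim S_I\sum_{I'}(1+|\xi_{I'}|)m_{I'}^{-1/2}.$$

Thus $\|S_I-1\|\lesssim m_I^{-1/2}$. As $S_I$ and $\eta_I$ depend on disjoint coordinates, $\|\zeta_I\|\le\|S_I-1\|\|\eta_I\|+\|\eta_I-\xi_I\|\lesssim m_I^{-1/2}$.

Given two distinct nodes, label them so that $I$ is not an ancestor of $I'$. Then $\zeta_{I'}$ does not depend on $\xi_I$. Both $\zeta_I$ and its partial derivatives in the other coordinates integrate to zero in $\xi_I$. So the $\zeta_I$ are orthogonal for $\|\cdot\|$, which proves (5). □

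Define $\bar q=q$ on $[1/n,1-1/n]$. For $u<1/n$, put $\bar q(u)=q(1/n)(nu)^{1/2-\beta}$, and define $\bar q$ symmetrically near $1$.

**Lemma 3.** *For $n\ge n_0(\gamma,\beta)$ and almost every $u$, $\|E_2(u)\|+\|E_3(u)\|_2\lesssim n^{-1/2}\bar q(u)$.*

*Proof.* The bound on $E_3$ follows from $\operatorname{Var}B^\circ(u)\le\min(1/N,u,1-u)$ and Assumption 1.2. For $E_2$, let $k=\lceil nu\rceil$. We treat $k\le N/2$; the other case follows by the same argument after reflection.

*Step 1: the gradient of $U_k$.* Only nodes $I=[u_l,u_r]$ with $l<k<r$ affect $U_k$. If $u_k$ lies in the left child, then $\partial U_k/\partial V_I=(U_k-U_l)/V_I$. If it lies in the right child, then $0\le\partial U_k/\partial V_I\le U_r-U_l\le(U_k-U_l)/V_I$. The ratio $(U_k-U_l)/U_k$ is $\operatorname{Beta}(k-l,l)$, or equals one if $l=0$. Hence (4) gives, for every fixed $s$,

$$\big\||\nabla U_k|/U_k\big\|_s\lesssim\sum_{I:\,l<k<r}\min(1,m_I/k)\,m_I^{-1/2}\lesssim k^{-1/2}.\tag{6}$$

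In particular, $\delta_k=U_k-u_k$ satisfies $\|\delta_k\|\lesssim\sqrt k/n$.

*Step 2: the nonlinear remainder.* Put

$$\rho(x)=\frac{Q(x)-Q(u_k)}{q(u_k)}-(x-u_k),\qquad z=\frac x{u_k}.$$

Assumption 1.1 says that $\log q$ is $\gamma$-Lipschitz in $\operatorname{logit}u$. Together with Assumption 1.2, this bounds $|\rho'(x)|$ by a constant times:

- $z^{-\beta}$, for $z\le1/2$;
- $|z-1|$, for $1/2\le z\le3/2$;
- $z^\gamma(1-x)^{-\gamma}$, for $z\ge3/2$.

Set $\beta'=\max(\beta-1,1/4)<1/2$ and $\Omega(x)=z^{-\beta'}+z^{\gamma+1}(1-x)^{-\gamma}$. In all three ranges,

$$|\rho(x)|\lesssim u_k(z-1)^2\,\Omega(x),\qquad x|\rho'(x)|\lesssim u_k|z-1|\,\Omega(x).$$

Choose $s>2$ with $s\beta'<1$. The Beta moment bounds give $\|\Omega(U_k)\|_s\lesssim1$ for $n\ge n_0$. Hölder's inequality and (6) now give $\|\rho(U_k)\|\lesssim u_k/k\le1/n$.

*Step 3: assembling the terms.* For $k\ge2$, write

$$\begin{aligned}E_2(u)={}&\sqrt n\,q(u_k)\rho(U_k)+\sqrt n\{Q(u_k)-Q(u)\}\\&+\{\sqrt n\,q(u_k)-\sqrt Nq(u)\}\delta_k+\sqrt Nq(u)\{\delta_k-(\bar U(u)-u)\}.\end{aligned}$$

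We have $|u-u_k|\le1/n$ and $q(u_k)/q(u)=1+O(1/k)$. On each leaf $I$, the function $\bar U(u)-u$ has slope $S_I-1$, whose norm is bounded. Each of the four terms therefore has norm $\lesssim q(u)/\sqrt n$.

For $k=1$, we have $\|Q(U_1)-Q(u_1)\|\lesssim q(1/n)/n$ and $\|\bar U(u)-u\|\lesssim u$. Assumption 1.2 gives $uq(u)\lesssim\bar q(u)/n$ and

$$|Q(u_1)-Q(u)|\lesssim\frac{q(1/n)}n\int_{nu/2}^1t^{-\beta}dt\lesssim\frac{\bar q(u)}n.$$

These bounds prove the claim. □

### A.3 Proof of Proposition 1

Put $a_I=\int\mathbf hq\Lambda_I$. Represent the Gaussian vector $\int\mathbf hE_3$ as $O^\circ\xi^\circ$, with $\xi^\circ$ standard normal and independent of $\xi$. Then $Z=\sum_Ia_I\xi_I+O^\circ\xi^\circ$ has identity covariance, so $|a_I|\le1$. By (3),

$$\|Y-Z\|\le\Big\|\sum_Ia_I\zeta_I\Big\|+\Big\|\int\mathbf hE_2\Big\|+\sqrt2\,\Big\|\int\mathbf hE_3\Big\|_2.\tag{7}$$

By Lemma 1, it suffices to bound (7). The processes $E_1$ and $E_2$ are finite linear combinations of fixed random variables with coefficients integrable in $u$. Gradients therefore commute with the integrals.

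*Part (a).* We may assume $n\ge n_0$ and $nw_j\ge1$ for all $j$, since otherwise (2) is trivial. Write $q_j=q(c_j)$ and $d(u)=\min(u,1-u)$. Let $\tau_j=\tau(nw_j)$ for $j\in\{1,m\}$, and $\tau_j=1$ otherwise. Duality and (1) give, for scalar $f$,

$$\Big|\int\mathbf hf\Big|^2=\sup_{\sigma(h)=1}\Big(\int hf\Big)^2\le K\sum_j\frac{\big(\int_{C_j}|f|\big)^2}{w_j^3q_j^2}.\tag{8}$$

We also have

$$q(u)\lesssim q_j\{1+(w_j/d(u))^\beta\},\qquad u\in C_j.\tag{9}$$

To see this, suppose $c_j\le1/2$, so that $u\le2c_j$. For $u\le c_j$, use Assumption 1.2 and $c_j\le u+w_j$. For $c_j<u\le1/2$, use Assumption 1.1. For $u>1/2$, use $q(1/2)\asymp q_j$, Assumption 1.2 and $1/2\le1-u+w_j$. The case $c_j>1/2$ is symmetric.

On cells with $1<j<m$, (9) gives $\bar q=q\lesssim q_j$. On the two end cells it gives

$$\int_{C_j}\bar q\lesssim q_j\Big\{w_j+\int_{1/n}^{1/n+w_j}(w_j/x)^\beta dx+\frac{(nw_j)^\beta}n\Big\}\lesssim q_jw_j\tau_j.$$

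Apply (8) to $E_2$, to each of its partial derivatives and to $E_3$. Minkowski's inequality and Lemma 3 bound the squares of the last two terms of (7) by a constant times $\sum_j\tau_j^2/(nw_j)$.

By (5), it remains to bound $\sum_I|a_I|^2/(N\ell_I)$. Call $I$ coarse if it meets a cell with $w_j\le\ell_I$, and fine otherwise. A coarse node contains an endpoint of that cell. Since $|a_I|\le1$, summing along chains bounds the contribution of the coarse nodes by $C\sum_j1/(nw_j)$.

By (8), the fine nodes contribute at most

$$\frac KN\sum_j\frac1{w_j^3q_j^2}\sum_{I:\,\ell_I<w_j}x_{Ij}^2,\qquad x_{Ij}=\ell_I^{-1/2}\int_{C_j}q\Lambda_I.$$

Since $\Lambda_I\lesssim\ell_I^{1/2}\min(1,d/\ell_I)$, Cauchy–Schwarz gives

$$x_{Ij}^2\lesssim\ell_I\int_{C_j\cap I}q^2\min(1,d/\ell_I)^2.$$

Group the nodes by $\ell_I\in(s/2,s]$, where $s=2^{-i}w_j\ge1/N$ and $i\geq0$. Each point lies in a bounded number of nodes of a group. For $1<j<m$, the sum over a group is thus $\lesssim q_j^2sw_j$. For an end cell, (9) and $1<2\beta<3$ bound it by a constant times

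$$q_j^2\Big\{sw_j+s\int_0^\infty(w_j/x)^{2\beta}\min(1,x/s)^2dx\Big\}\lesssim q_j^2\{sw_j+s^2(w_j/s)^{2\beta}\}.$$

Summing over $i$ gives $\sum_Ix_{Ij}^2\lesssim q_j^2w_j^2\tau_j^2$. We have proved, for $n\ge n_0$ and $\min_jnw_j\ge1$, that

$$\|Y-Z\|^2\lesssim\sum_j\frac{\tau_j^2}{nw_j}.\tag{10}$$

*Part (b).* Since $\sigma(h)\le\|h\|_{L^2}\|q\|_{L^2}$, the claim is trivial for $n<n_0$. Otherwise, replace (8) by $|\int\mathbf hf|^2\le\kappa^2\int f^2$. By (5),

$$\|E_1(u)\|^2\lesssim q(u)^2\sum_I\Lambda_I(u)^2/m_I\lesssim q(u)^2\log n/n.$$

For $\beta<1$ we also have $\int\bar q^2\lesssim\int q^2$. Lemma 3 and (7) complete the proof. □

### A.4 Proof of Theorem 1

Let $\mathcal V$ consist of the polynomials of degree below $L$, multiplied by $1_{[a,b]}$. Put $x(\vartheta)=a+(b-a)\sin^2(\vartheta/2)$. For $j=1,\dots,L$, let $D_j=[(j-1)\pi/L,j\pi/L]$ and $C_j=x(D_j)$. Then

$$w_j\asymp\frac{\min(j,L+1-j)}{L^2},\qquad c_j-a\asymp\frac{j^2}{L^2},\qquad b-c_j\asymp\frac{(L+1-j)^2}{L^2}.$$

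The distance condition of Proposition 1(a) holds, and the right side of (2) is $\lesssim\varepsilon_{n,L}^2$. One invertible affine map sends $\hat\lambda$ to $Y$ and $\lambda^*$ to $Z$. It therefore remains to verify (1), which also shows that $\sigma$ is a norm.

Put $\omega_j=w_j^{3/2}q_j$. The preceding estimates and Assumption 1.1 give

$$\omega_j/\omega_i\lesssim(1+|i-j|)^E,\qquad E=3/2+4\gamma.$$

For nonzero $h\in\mathcal V$, the function $T=h\circ x$ is an even trigonometric polynomial of degree below $L$. Write $s_j=\sup_{D_j}|T|$ and $d_j=L^{-1}\sup_{D_j}|T'|$.

Let $\chi$ be smooth, compactly supported and equal to one on $[-1,1]$. Then $T$ is its own convolution with the kernel $(2\pi)^{-1}\sum_k\chi(k/L)e^{ik\vartheta}$. By Poisson summation, the derivative of this kernel is $O(L^2(1+L|\vartheta|)^{-E-2})$ on $[-\pi,\pi]$. Hence

$$\omega_jd_j\lesssim\sum_i(1+|i-j|)^{-2}\omega_is_i.$$

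Young's inequality gives $\sum_j\omega_j^2d_j^2\le C_0\sum_j\omega_j^2s_j^2$. Call $j$ good if $d_j^2\le2C_0s_j^2$. The good indices then carry at least half of $\sum_j\omega_j^2s_j^2$.

For good $j$, there is a subinterval of $D_j$ of length $\gtrsim1/L$ on which $T$ has constant sign and $|T|\ge s_j/2$. The image under $x$ of each third of this subinterval has length $\gtrsim w_j$. On the image $C_j'$ of the middle third, we therefore have $u\asymp c_j$ and $1-u\asymp1-c_j$, so $q\asymp q_j$.

Let $H$ be the antiderivative of $hq$ with $\int_0^1H=0$. Then $\sigma^2(h)=\int_0^1H^2$. On $C_j'$, the function $H$ is monotone with $|H'|\gtrsim s_jq_j$. It follows that $\int_{C_j'}H^2\gtrsim w_j^3q_j^2s_j^2=\omega_j^2s_j^2$. Summing over good $j$ proves (1).

The bound for $\hat\theta$ follows because measurable maps do not increase $d_{TV}$. Finally, $\tau(x)/\sqrt x\to0$ as $x\to\infty$, so $\varepsilon_{n,L}\to0$ when $L^2\log L/n\to0$. □

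### A.5 Proofs of the corollaries

*Corollary 1.* Given $J$, the rule $g$ is nonrandom and the law of $\hat\lambda$ is unchanged, which proves (a). For (b), we may assume that every $\varepsilon_{n_j,L}$ is small. Couple the samples independently and stack the vectors. The squared norms in (10) add, and Lemma 1 applies to the stacked vector. □

*Corollary 2.* Let $\tilde\lambda=M\theta_0+n^{-1/2}\int_a^bqBP_L$. It differs from $\lambda^*$ only in its mean. By (8), Cauchy–Schwarz and $w_j\gtrsim L^{-2}$,

$$d_{TV}(\lambda^*,\tilde\lambda)\le\sqrt n\,\Big|\int\mathbf h(Q-\theta_0'J)\Big|\to0.$$

Now fix $e$ and extend it by constants outside $[a,b]$. Let $\mathbf H$ be the centred antiderivative of $-\mathbf hq$, so that its $L$ components are orthonormal in $L^2$. Let $(f_i)$ be an orthonormal basis of the Cameron–Martin space of $B$, so that $\sum_if_i(u)^2=u(1-u)$. Integration by parts and Bessel's inequality give

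$$\mathbb E\Big|\int\mathbf hqeB\Big|^2=\sum_i\Big|\int\mathbf H(ef_i'+e'f_i)\Big|^2\le2L\sup e^2+2\int u(1-u)e'^2.$$

Apply Lemma 1 with $R$ linear. It shows that the conditional law of $\lambda^{\theta_0}$ is within $o_p(1)$ of the law of $\tilde\lambda$.

Hence $\hat\pi(\theta_0)=\pi(\hat\lambda)+o_p(1)$, where $\pi(x)=\mathbb P[t(\tilde\lambda,\theta_0)\ge t(x,\theta_0)]$. We have $\mathbb P[\pi(\tilde\lambda)\le s]\le s$ for all $s\geq0$, and Theorem 1 gives $d_{TV}(\hat\lambda,\tilde\lambda)\to0$. The result follows. □

## B Proof of Theorem 2

### B.1 Part (a)

The upper bound is Theorem 1 with $\beta=3/4$. For the lower bound, write $\varepsilon=L\sqrt{\log L/n}$ and $\eta=L^2/n$.

Let $\varphi=(\varphi_1,\dots,\varphi_L)'$ contain the orthonormal Legendre polynomials of degrees $1,\dots,L$, and take $\mathbf h=-d\varphi/du$. Summation by parts gives

$$Y=\sqrt n\sum_{i=1}^ND_i\,\varphi(x_i),\qquad D_i=U_i-U_{i-1},\qquad x_i=\frac{i-1}n,$$

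and $D$ is uniform on the simplex. Until Step 5, assume that

$$\eta+\sqrt\eta\,\varepsilon\le c_0\tag{11}$$

for a small absolute constant $c_0$. By (10), $R=Y-Z$ satisfies $\|R\|_2\lesssim\varepsilon$. In particular, $\mu=\mathbb EY$ satisfies $|\mu|\lesssim\varepsilon$.

*Step 1: a third moment tensor.* Let $T=\int\varphi^{\otimes3}$ and $k=|\varphi|^2$. The bounds $\varphi_l^2\le2l+1$ and $\varphi_l(u)^2\lesssim\{u(1-u)\}^{-1/2}$ (Szegő, 1975, Theorem 7.3.3) give

$$\sup k\lesssim L^2,\qquad\int k^2\lesssim L^2\log L.$$

Put $A_i=4^{-i}\binom{2i}i\asymp(i+1)^{-1/2}$. For nonnegative integers $i,j,l$, the formula of Adams (1878) states that

$$\int\varphi_{j+l}\varphi_{i+l}\varphi_{i+j}=\frac{\sqrt{(2j+2l+1)(2i+2l+1)(2i+2j+1)}}{2(i+j+l)+1}\cdot\frac{A_iA_jA_l}{A_{i+j+l}}.$$

For $j,l\in[L/4,L/2]$ and $0\le i\le L/2$, the square of this quantity is of order $1/(i+1)$. Hence $|T|^2\gtrsim L^2\log L$. Conversely,

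$$|T|^2=\iint\{\varphi(x)'\varphi(y)\}^3\le\iint|\varphi(x)'\varphi(y)|^3\le\iint\{\varphi(x)'\varphi(y)\}^2\,\frac{k(x)+k(y)}2=\int k^2.\tag{12}$$

Thus $|T|^2\asymp\int k^2\asymp n\varepsilon^2$.

Let $\bar T=T/|T|$, and let brackets denote contraction. For a symmetric matrix $G$ and a vector $v$, Bessel's inequality gives $|T[G]|^2\le\|G\|_{op}^2\int k^2$ and $|T[v]|^2\le\int k\,(v'\varphi)^2$. Therefore

$$|\bar T[G]|\lesssim\|G\|_{op},\qquad|\bar T[\mu]|\lesssim|\mu|/\sqrt{\log L}\lesssim\sqrt\eta.\tag{13}$$

Our test statistic is

$$S(y)=\bar T[y,y,y]-3\bar T[I,y],$$

which satisfies $\mathbb ES(Z)=0$.

*Step 2: the mean of $S(Y)$.* A polynomial $f$ of degree at most $3L$ satisfies $\int|f'|\lesssim L^2\int|f|$ (Hille, Szegő and Tamarkin, 1937). Since $x_i\in[(i-1)/N,i/N]$,

$$\Big|\frac1N\sum_if(x_i)-\int f\Big|\lesssim\eta\int|f|.\tag{14}$$

Put $\Gamma=N^{-1}\sum_i\varphi(x_i)\varphi(x_i)'$ and $\bar\varphi=N^{-1}\sum_i\varphi(x_i)=\mu/\sqrt n$. By (14), $\|\Gamma-I\|_{op}\lesssim\eta$. The Dirichlet moment formulas give

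$$\operatorname{Cov}Y=\frac n{N+1}(\Gamma-\bar\varphi\bar\varphi'),\qquad\mathbb E(Y-\mu)^{\otimes3}=\frac{2n^{3/2}}{N(N+1)(N+2)}\sum_i\{\varphi(x_i)-\bar\varphi\}^{\otimes3}.$$

In particular, $G=\operatorname{Cov}Y-I$ satisfies $\|G\|_{op}\lesssim\eta$.

Apply (14) to $f(x)=T[\varphi(x)^{\otimes3}]$. It has $\int f=|T|^2$, and (12) gives $\int|f|\lesssim|T|^2$. Hence

$$\frac1N\sum_i\bar T[\varphi(x_i)^{\otimes3}]=|T|\{1+O(\eta)\}.$$

Centring at $\bar\varphi$ adds $-3\bar T[\Gamma,\bar\varphi]+2\bar T[\bar\varphi^{\otimes3}]$, which is $O(|\bar\varphi|+|\bar\varphi|^3)=O(\eta|T|)$. Finally, by (13),

$$\mathbb ES(Y)-\bar T[\mathbb E(Y-\mu)^{\otimes3}]=3\bar T[G,\mu]+\bar T[\mu,\mu,\mu]=O(\eta\varepsilon+\sqrt\eta\,\varepsilon^2).$$

If $c_0$ is small enough, we conclude that $\mathbb ES(Y)\asymp\varepsilon$.

*Step 3: fluctuations.* The uniform law on the simplex satisfies $\operatorname{Var}f(D)\lesssim N^{-2}\mathbb E|\nabla f(D)|^2$ (Barthe and Wolff, 2009). Since $\|\Gamma\|_{op}\lesssim1$, the law of $Y$ satisfies a Poincaré inequality with an absolute constant. Apply it to the components of a polynomial map $F$, and then to $|F|^2$. This gives

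$$\|F(Y)\|_4\lesssim|\mathbb EF(Y)|+\|\nabla F(Y)\|_4.$$

We have $|\nabla^3S|=6$. By (11) and (13), the means

$$\mathbb E\nabla^2S(Y)=6\bar T[\mu],\qquad\mathbb E\nabla S(Y)=3\bar T[G]+3\bar T[\mu,\mu]$$

are bounded. Iterating the preceding inequality gives

$$\|\nabla S(Y)\|_4+\|S(Y)-\mathbb ES(Y)\|_4\lesssim1.$$

The same bound holds for $Z$. Chebyshev's inequality now yields

$$\Delta_{n,L}\ge1-C/\varepsilon^2\quad\text{under (11)}.\tag{15}$$

*Step 4: small $\varepsilon$.* Choose $c_1\le1$ so that $\varepsilon\le c_1$ implies (11), and suppose $\varepsilon\le c_1$. Put

$$\Xi=1+|S(Y)|+|S(Z)|+|\nabla S(Y)|+|\nabla S(Z)|,$$

so that $\|\Xi\|_4\lesssim1$. Because $S$ is cubic,

$$S(Y)-S(Z)=\tfrac12\{\nabla S(Y)+\nabla S(Z)\}'R-\tfrac12\bar T[R,R,R].$$

Thus $|S(Y)-S(Z)|\le|R|\,\Xi$ when $|R|\le1$. The same inequality is immediate when $|R|>1$.

Let $\chi_t$ truncate at $\pm t$. The function $s-\chi_t(s)$ is 1-Lipschitz and vanishes on $[-t,t]$. Therefore

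$$2t\Delta_{n,L}\ge\mathbb E\chi_t(S(Y))-\mathbb E\chi_t(S(Z))\ge\mathbb ES(Y)-\mathbb E|R|\,\Xi\,1\{\Xi>t\}\ge c\varepsilon-C\varepsilon/t.$$

A large absolute constant $t$ gives $\Delta_{n,L}\gtrsim\varepsilon$.

*Step 5: the remaining cases.* The distance $\Delta_{n,L}$ is nondecreasing in $L$. Increasing $L\ge2$ by one multiplies $\varepsilon$ by less than two. If $\varepsilon>c_1$ and $n$ is large, reduce $L$ until $\varepsilon\in[c_1/2,c_1]$ and apply Step 4. For the finitely many remaining $n$, the first L-moment is bounded while its counterpart is normal. So $\Delta_{n,L}$ is bounded below in those cases too.

If $n\to\infty$ and $\varepsilon\to\infty$, fix $K$ and reduce $L$ until $\varepsilon\in[K/2,K]$. The reduced $L$ diverges, so $\eta=\varepsilon^2/\log L\to0$ and (11) eventually holds. By (15), $\liminf\Delta_{n,L}\ge1-4C/K^2$. Let $K\to\infty$. □

### B.2 Part (b)

The matrix $M$ is upper triangular with positive diagonal. For a compact convex set $\mathcal K$, take $\Theta=\theta_0+M^{-1}\mathcal K$. Then $M(\hat\theta-\theta_0)=\Pi(\hat\lambda-M\theta_0)$, where $\Pi$ is Euclidean projection onto $\mathcal K$. So $\hat\theta_p$ has the sign of the last coordinate $\Pi_p$ of this projection. The same holds for $\theta^*$.

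Write a point of $\mathbb R^p$ as $z=(w,t)$, with $w=(x,s)\in\mathbb R^{p-2}\times\mathbb R$. Let $f$ be continuous on $\mathbb R^{p-2}$ and let $R>0$. Consider the ellipsoid

$$\mathcal E=\{(x,s):|x|^2/R^2+R^2s^2\le1\}.$$

For $y\in\partial\mathcal E$, let $\nu(y)$ be the outer unit normal. Put $\phi(y)=Rf(y_x)$, where $y_x$ is the $x$-component of $y$. Define

$$\mathcal K=\{(w,t):|t|\le1,\ \nu(y)'(w-y)+\phi(y)t\le0\text{ for all }y\in\partial\mathcal E\}.$$

This set is compact and convex. It contains $\mathcal E\times\{0\}$ and has the origin in its interior.

For $w\notin\mathcal E$, let $y$ be the nearest point of $\mathcal E$ and let $d=|w-y|$. We claim that

$$\Pi_p(w,t)\le0\iff t\le d\,\phi(y).\tag{16}$$

The vector $(\nu(y),\phi(y))$ is an outer normal to $\mathcal K$ at $(y,0)$, so $\Pi(w,d\phi(y))=(y,0)$. Projections are firmly nonexpansive, which gives

$$|\Pi(w,t)-(y,0)|^2\le\{t-d\phi(y)\}\,\Pi_p(w,t).$$

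This proves (16), except possibly when $t>d\phi(y)$ and $\Pi(w,t)=(y,0)$.

To exclude that case, choose $c\in(\phi(y),t/d)$. For small $\delta>0$, the point $(y-\delta c\nu(y),\delta)$ lies in $\mathcal K$. Indeed, the constraints indexed by points near $y$ hold by continuity of $\phi$ and $\nu$. The other constraints have uniform slack by strict convexity of $\mathcal E$. The displacement of this point from $(y,0)$ has inner product $\delta(t-dc)>0$ with $(w,t)-(y,0)$. This contradicts $\Pi(w,t)=(y,0)$.

Now fix $z$ with $s\ne0$ and $f(x)\ne0$, and let $R\to\infty$. Then $y\to(x,0)$ and $d\to|s|$. By (16),

$$1\{\Pi_p(z)\le0\}\to1\{f(x)>0\}.$$

Under the laws of both $\hat\lambda-M\theta_0$ and $\lambda^*-M\theta_0$, we have $s\neq0$ almost surely. For the Gaussian law, this holds because the covariance is nonsingular. For the sample, $s$ is affine in $D$. Its coefficients are the values of a polynomial of degree $p-1\le n$ at $n+1$ distinct points, so they are not all equal.

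The two laws of $x$ are at distance $\Delta_{n,p-2}$. By inner regularity, some compact set $F$ attains this distance up to an arbitrarily small error. Take $f(x)=\delta-\operatorname{dist}(x,F)$, with $\delta>0$ small and $\{f=0\}$ null under both laws. Letting $R\to\infty$ and then $\delta\downarrow0$ along such values, dominated convergence proves the claim. □
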